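# Stability of Regularized Ranking With Multiscale Kernels: How Many Gaussian Widths Are Needed?

Claude

*Autonomous unpublished manuscript*

***Abstract*— Multiscale least square regularized ranking learns a score function in a sum of $l$ Gaussian reproducing kernel Hilbert spaces. We ask whether the additional widths limit the effect of a single label. Let $S$ be the largest change of a score difference per unit change of one label, over all samples of size $m$ in all dimensions. For a normalized kernel and regularization parameter $\lambda$, one always has $S\le(m\lambda)^{-1/2}$. We first compute the limit of $S$ as $m\to\infty$ with $m\lambda$ fixed. It does not depend on the number, values, or weights of the widths, and it equals $(m\lambda)^{-1/2}$ when $m\lambda\le4$. We then let the kernel depend on $m$. For $\lambda=m^{-\theta}$ with $\theta>1$, and widths in a polynomial range, every kernel has $S\ge c\exp(c\ln^2m/(l+\ln m))$, while $O(\ln^2m)$ suitable widths give $S\le3$. In this setting, $\Theta(\ln^2m)$ widths are therefore necessary and sufficient for bounded sensitivity, and every geometric grid of widths with a fixed ratio is polynomially unstable.**

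***Index Terms*— Algorithmic stability, Gaussian kernel, lower bound, multiscale kernel, ranking, reproducing kernel Hilbert space (RKHS).**

## I. Introduction

Regularized kernel methods for ranking fit score differences to label differences [3], [4]. Zhou, Chen, Lan, and Pan [1], following work on regression [2], replaced the single RKHS in these methods by a sum of Gaussian RKHSs with different widths. They proved learning rates for the resulting algorithm, MLSRRank, and applied it to drug discovery and recommendation.

In both applications, an individual label may be wrong or manipulated. Moreover, the regularization is weak: both cross-validated models in [1] have $m\lambda<4$, and the parameter grid reaches $m\lambda\approx2\times10^{-3}$. One might hope that a narrow kernel absorbs an unusual label locally and so protects the rest of the ranking. This suggests the question studied here. *Do additional widths limit the effect of one label, and how many are needed?*

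The stability bounds in [3]–[5] have order $1/(m\lambda)$. They see the kernel only through $\sup_xK(x,x)$, so they cannot distinguish one width from many. In scattered data interpolation, the response to one label is known to be bounded for kernels of finite smoothness [6], [7], but on quasi-uniform inputs and with constants depending on the dimension. Fageot *et al.* [8] show that a favorable judgment can lower the score of an item, and give sufficient conditions that exclude this. Other consequences of the analyticity of a Gaussian kernel are discussed in [9].

The count $\ln^2(1/\varepsilon)$ is familiar from the approximation of particular singular functions by rational functions or exponential sums [10], [11]. Those results give no lower bound here, since a stable kernel need not approximate any prescribed kernel. We know of no earlier lower bound on the number of widths needed for stability.

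This paper makes three contributions.

1) We find the exact large-sample worst-case sensitivity of every finite sum of Gaussians. It is the same as for one Gaussian. Moreover, a single positive label can induce any prescribed ordering of a list.
2) We prove a finite-sample lower bound that holds for all weights and all widths in a polynomial range. It shows that bounded sensitivity requires $\Omega(\ln^2m)$ widths.
3) We construct a kernel with $O(\ln^2m)$ widths whose sensitivity is at most $3$, so this order is optimal.

Section II defines the algorithm and its sensitivity. Section III states the results, and Section IV concludes. The longer proofs are in the appendices.

## II. Multiscale Ranking and Its Sensitivity

### A. Multiscale Least Square Regularized Ranking

Let $\sigma_1,\dots,\sigma_l$ be distinct widths. Put $s_t=\sigma_t^{-2}$ and $K_t(x,x')=\exp(-s_t\|x-x'\|^2)$. For a sample $\mathbf z=\{(x_i,y_i)\}_{i=1}^m$ in $\mathbb R^d\times[0,M]$ with $m\ge2$, MLSRRank returns the minimizer $f_{\mathbf z}$ of

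$$\frac1{m^2}\sum_{i,j=1}^m\big(y_i-y_j-(f(x_i)-f(x_j))\big)^2+\lambda\|f\|^2 .$$

Here $\|f\|^2$ is the minimum of $\sum_t\upsilon_t\|f_t\|_{K_t}^2$ over all decompositions $f=\sum_tf_t$. By [12], this is the norm of the RKHS $\mathcal H_K$ with

$$K=\sum_{t=1}^la_tK_t,\qquad a_t=1/\upsilon_t>0 .$$

A common factor of the $\upsilon_t$ can be moved into $\lambda$. We therefore assume $\sum_ta_t=1$, and call $K$ an *$l$-scale kernel*.

Put $\tau=m\lambda/2$, and write $\|b+f\|=\|f\|$ for a constant $b$. The pairwise risk is twice the empirical variance of the residuals. Hence, up to an additive constant, $f_{\mathbf z}$ minimizes $\sum_i(y_i-f(x_i))^2+\tau\|f\|^2$ over $\mathbb R+\mathcal H_K$.

### B. Sensitivity to One Label

The solution is linear in the labels. Increasing $y_1$ by $\Delta$ changes $f_{\mathbf z}(x)-f_{\mathbf z}(x')$ by $\Delta\,(u(x)-u(x'))$, where the *influence function* $u$ is

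$$u=\operatorname*{arg\,min}_{f\in\mathbb R+\mathcal H_K}\Big\{(1-f(x_1))^2+\sum_{j=2}^mf(x_j)^2+\tau\|f\|^2\Big\}.\tag{1}$$

With $\mathbf K=(K(x_i,x_j))_{i,j}$, we have $u=b+\sum_j\alpha_jK(\cdot,x_j)$, where

$$(\mathbf K+\tau I)\alpha+b\mathbf 1=(1,0,\dots,0)^T,\qquad\mathbf 1^T\alpha=0.\tag{2}$$

*Definition 1:* The sensitivity $S(K,m,\lambda)$ is the supremum of $|u(x)-u(x')|$ over all $d$ and all $x_1,\dots,x_m,x,x'\in\mathbb R^d$.

*Lemma 1:* Every $l$-scale kernel satisfies

$$\frac2{2+\tau+\tau/(m-1)}\le S(K,m,\lambda)\le\frac1{\sqrt{m\lambda}} .$$

*Proof:* Differentiating (1) in the direction $u$ gives

$$\tau\|u\|^2+\sum_{j\ge2}u(x_j)^2=u(x_1)(1-u(x_1))\le\tfrac14.\tag{3}$$

The upper bound follows from $|u(x)-u(x')|\le\sqrt2\|u\|$. For the lower bound, take $x_2=\dots=x_m$ and let $\|x_1-x_2\|\to\infty$. In the limit, $(u(x_1),u(x_2))$ minimizes $(1-h)^2+(m-1)k^2+\tau(h-k)^2/2$. At the minimum, $h-k$ is the stated quantity. ■

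## III. Stability Analysis

We begin with a fixed kernel. The next proposition says that the other training inputs can force the influence function to have almost any shape. It is proved, together with Theorem 1, in Appendix B.

*Proposition 1:* Fix an $l$-scale kernel, $\tau>0$, a finite set $P\subset\mathbb R^d$, and $x_1\in P$. Suppose that $g^0=b+\sum_{x\in P}c_xK(\cdot,x)$ has $b\neq0$ and takes both signs on $\mathbb R^d$. For every $\delta>0$ and all large $m$, there are $x_2,\dots,x_m$ in a Euclidean space containing $\mathbb R^d$ such that

$$\max_{x\in P}\Big|u(x)-\frac{g^0(x_1)\,g^0(x)}{g^0(x_1)^2+\tau\|g^0\|^2}\Big|\le\delta .$$

*Theorem 1:* For every $l$, every $l$-scale kernel $K$, and every $\eta>0$,

$$\lim_{m\to\infty}S(K,m,\eta/m)=\begin{cases}\eta^{-1/2},&\eta\le4,\\[2pt]4/(4+\eta),&\eta\ge4.\end{cases}$$

*Remark 1:* In Proposition 1, take $b=-1$ and interpolate arbitrary positive values on $P$. The resulting $g^0$ takes both signs, since it tends to $-1$ at infinity. Thus, for any strict ordering of $P$, there is a sample with $y_1=M$ and all other labels $0$ on which MLSRRank returns that ordering. In particular, the only positively rated item can come last in $P$.

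Next, we allow the kernel to depend on $m$. Define

$$V(w)=\sum_ta_t(1-e^{-2s_tw}),\qquad p(w)=\frac{wV'(w)}{V(w)},\qquad\psi(w)=\big(\sqrt{2a_ts_t}\,e^{-s_tw}\big)_{t=1}^l .$$

Then $0<p\le1$ and $\|\psi(w)\|^2=V'(w)$. The following criterion, proved in Appendix C, is the main step. It gives a large sensitivity whenever $V$ grows substantially on an interval where the curve $\psi$ is nearly low dimensional.

*Proposition 2:* There is an absolute constant $c_0>0$ with the following property. Let $R>1$ and $\varepsilon>0$. Let $E\subset\mathbb R^l$ be a subspace of dimension $n$ with $\operatorname{dist}(\psi(w),E)\le\varepsilon$ for all $w\in[1,R]$. If

$$\varepsilon\le c_0\,100^{-n}\,V'(R),\qquad m\ge R\varepsilon^{-6},\qquad\tau\le V(1),$$

then

$$S(K,m,\lambda)\ge c_0\sqrt{p(1)}\;p(R)\sqrt{V(R)/V(1)} .$$

By Lemma 1, the sensitivity is at most $1$ when $\lambda\ge1/m$. We therefore consider $\lambda=m^{-\theta}$ with $\theta>1$. The next two theorems are proved in Appendices D and E.

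*Theorem 2:* Let $\theta>1$ and $\beta>0$. There is $c=c(\theta,\beta)>0$ such that, for all $m\ge2$, every $l$-scale kernel with $\max_t\sigma_t/\min_t\sigma_t\le m^\beta$ satisfies

$$S(K,m,m^{-\theta})\ge c\exp\Big(\frac{c\ln^2m}{l+\ln m}\Big).$$

*Theorem 3:* Let $\theta>1$. There is $C_\theta$ such that, for all $m\ge2$, some $l$-scale kernel with $l\le C_\theta\ln^2m$ and $\max_t\sigma_t/\min_t\sigma_t\le m^{\theta+10}$ satisfies $S(K,m,m^{-\theta})\le3$.

Together, these answer the question of Section I.

*Corollary 1:* Fix $\theta>1$, $\beta\ge\theta+10$, and $S_0\ge3$. Among kernels whose widths have ratio at most $m^\beta$, the least number of widths that achieves $S(K,m,m^{-\theta})\le S_0$ is $\Theta(\ln^2m)$ as $m\to\infty$.

*Remark 2:* The candidate widths in [1] are powers of $4$. A polynomial range contains only $O(\ln m)$ such widths. Theorem 2 then gives $S\ge c\,m^{c'}$ with $c'>0$, even if all of them are used with optimal weights.

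*Remark 3:* The order of growth of $1-K$ does not determine stability. Take $s_j=4^j$ and $a_j\propto2^{-j}$ for $0\le j\le J$. Then $1-K(x,x')\asymp\|x-x'\|$ at distances between $2^{-J}$ and $1$, just as for the stable kernel $K_\infty$ in Appendix E. Yet Remark 2 applies whenever $J=O(\ln m)$.

*Remark 4:* The lower bounds concern worst-case inputs in unrestricted dimension. The samples built for Theorem 2 have dimension $O(m^{4/7})$. The constants are not optimized, and we make no claim about typical data sets.

## IV. Conclusion

No fixed collection of Gaussian widths makes MLSRRank less sensitive to one label in the large-sample worst case. Widths do help when their number grows with the sample. For $\lambda=m^{-\theta}$ with $\theta>1$ and widths in a polynomial range, bounded sensitivity is reached at $\Theta(\ln^2m)$ widths. Two questions remain open.

1) *Unrestricted Widths:* Theorem 1 allows arbitrary widths, but the proof of Theorem 2 uses the polynomial range. We do not know whether that hypothesis can be removed.
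2) *Fixed Dimension:* Theorem 3 holds in every dimension. Fewer widths may suffice when $d$ is fixed.

## Appendix A: A Lifting of the Sum Space

Regard each $\mathbb R^d$ as a coordinate subspace of $\ell^2$. By (2), the values of $u$ depend only on distances. Since a finite subset of $\ell^2$ spans a Euclidean space, we may take all inputs in $\ell^2$.

For $z\in\ell^2$ and $w\in\mathbb R$, define an element of a Hilbert sum of symmetric tensor powers by

$$\Phi(z,w)=\Big(\sqrt{a_t(2s_t)^k/k!}\;e^{-s_tw}z^{\otimes k}\Big)_{1\le t\le l,\ k\ge0}.$$

Then

$$\langle\Phi(z,w),\Phi(z',w')\rangle=\sum_ta_te^{-s_t(w+w'-2\langle z,z'\rangle)},\tag{4}$$

so $\Phi(x):=\Phi(x,\|x\|^2)$ is a feature map of $K$. The *lift* of $f=b+\langle F,\Phi(\cdot)\rangle$ is

$$\tilde f(z,w)=b+\langle F,\Phi(z,w)\rangle=b+\sum_te^{-s_tw}f^{[t]}(z).$$

Each $f^{[t]}$ is an everywhere convergent power series. We use three facts.

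*Averaging.* Let $w\ge\|z\|^2$, and let $e_1,\dots,e_N$ be orthonormal vectors orthogonal to $z$. Call the points $x^j=z+\sqrt{w-\|z\|^2}\,e_j$ a *shell* at $(z,w)$. By (4), the vectors $\Phi(x^j)-\Phi(z,w)$ are pairwise orthogonal and have norm at most $1$. Hence

$$\Big|\frac1N\sum_{j=1}^Nf(x^j)-\tilde f(z,w)\Big|\le\frac{\|F\|}{\sqrt N}.\tag{5}$$

Such averaging is a standard device in proofs of Schoenberg's theorem [13]. By (5) and the linear independence of exponentials, $f$ determines $(b,F)$. In particular, $\|f\|=\|F\|$.

*Unused directions.* If every $f^{[t]}$ is invariant under translation along $e_j$, then

$$f(x^j)=\tilde f(z,w).\tag{6}$$

*Expansion.* The degree-one part of $\Phi(z,w)$ is $z\otimes\psi(w)$. View the degree-one part of $F$ as an operator $F_1:\mathbb R^l\to\ell^2$, whose Frobenius norm is at most $\|F\|$. Then

$$\tilde f(z,w)-\tilde f(0,w)=\langle z,F_1\psi(w)\rangle+\langle F,\Phi_{\ge2}(z,w)\rangle.\tag{7}$$

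For $w>0$ and $\|z\|^2\le w/2$, the remainder satisfies

$$\|\Phi_{\ge2}(z,w)\|\le2\|z\|^2\sqrt{V(w)}/w.\tag{8}$$

Indeed, $e^x-1-x\le x^2e^x/2$ bounds its squared norm by $2\|z\|^4\sum_ta_ts_t^2e^{-s_tw}$, and $x^2e^{-x}\le1-e^{-2x}$ for $x\ge0$.

## Appendix B: Proofs of Proposition 1 and Theorem 1

We use the classical fact that a nonzero real combination of $k$ distinct real exponentials has at most $k-1$ real zeros, counted with multiplicity.

*Proof of Proposition 1:* Assign one new coordinate to each width. For $\varepsilon>0$, put

$$g(x)=g^0(x)+\varepsilon\sum_{t=1}^lx^{(d+t)}e^{-s_t\|x\|^2},$$

where $x^{(i)}$ is the $i$th coordinate. Then $g=g^0$ on $\mathbb R^d$, and $\|g\|\to\|g^0\|$ as $\varepsilon\to0$. Each $g^{[t]}(z)$ equals $\varepsilon z^{(d+t)}$ plus a function of the first $d$ coordinates. Let $Z\subset\ell^2$ be the zero set of $g$.

We claim that *every $f\in\mathbb R+\mathcal H_K$ that vanishes on $Z$ is a multiple of $g$.*

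Fix $D\ge d+l$, and let $\Sigma$ be the zero set of $\tilde g$ in $\mathbb R^D\times\mathbb R$. Solving for $z^{(d+1)}$ shows that $\Sigma$ is the graph of a real analytic function defined for all values of the other variables. The set $\Omega=\{w>\|z\|^2\}$ is open and convex. Since $g^0$ takes both signs, so does $\tilde g$ on $\Omega$, and hence $\Sigma\cap\Omega\neq\emptyset$.

By (6), every shell at a point of $\Sigma\cap\Omega$ with directions orthogonal to $\mathbb R^D$ lies in $Z$. Letting $N\to\infty$ in (5) gives $\tilde f=0$ on $\Sigma\cap\Omega$. By analytic continuation, $\tilde f=0$ on all of $\Sigma$.

Now choose $\zeta\in\mathbb R^l$ so that $b+\sum_t\zeta_te^{-s_tw}$ vanishes at $w=1,\dots,l$. This is a nonsingular Vandermonde system. As $b\ne0$, these zeros are simple, so they persist under small changes of $\zeta$. The map $z\mapsto(g^{[t]}(z))_t$ is continuous and onto $\mathbb R^l$. Thus $\tilde g(z,\cdot)$ has $l$ distinct real zeros for all $z$ in a nonempty open set.

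Let $b'$ be the constant term of $f$. For such $z$, the function $(\tilde f-(b'/b)\tilde g)(z,\cdot)$ is a combination of $l$ exponentials with $l$ zeros, so it vanishes identically. Therefore $f^{[t]}=(b'/b)g^{[t]}$ on an open set, and hence on $\mathbb R^D$. Since $D$ is arbitrary, the claim follows by continuity.

Choose $x_2,x_3,\dots$ in $Z$ so that each point of a countable dense subset of $Z$ occurs infinitely often. Let $u_m$ solve (1) for the first $m$ points. The minimum in (1) is at most $1$, so the parameters $(b_m,F_m)$ of $u_m$ are bounded. Every weak limit point vanishes on $Z$, and therefore has the form $cg$. By weak lower semicontinuity and comparison with multiples of $g$, the number $c$ minimizes $(1-cg(x_1))^2+\tau c^2\|g\|^2$. Thus

$$u_m\to\frac{g(x_1)}{g(x_1)^2+\tau\|g\|^2}\,g\quad\text{pointwise}.$$

Take $\varepsilon$ small and then $m$ large. ■

*Proof of Theorem 1:* Here $\tau=\eta/2$. First let $\tau<2$. Choose $x_1,x'$ far apart, and put $A^2=2-2K(x_1,x')$. We may assume $A^2>\tau$ and $A\ne2\sqrt\tau$. Let

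$$g^0=\sqrt\tau A-A^2/2+K(\cdot,x_1)-K(\cdot,x').$$

Its constant term is nonzero and its norm is $A$. Also, $g^0(x_1)=\sqrt\tau A>0$ and $g^0(x')=\sqrt\tau A-A^2<0$. Proposition 1 gives $\liminf_mS\ge A/(2\sqrt\tau)$. Letting $A\to\sqrt2$ gives $\eta^{-1/2}$, which is also the upper bound in Lemma 1.

Now let $\tau\ge2$. Lemma 1 gives $\liminf_mS\ge2/(2+\tau)$. For the reverse inequality, put $X=\sqrt2\|u\|$ and $\delta_m=(m-1)^{-1/2}$. By (3), $X\le1/2$, and $|u(x_j)|\le\delta_m$ for some $j\ge2$. Hence $u(x_1)\le X+\delta_m$, and (3) yields

$$\tau X^2/2\le X(1-X)+\delta_m .$$

Thus $X\le2/(2+\tau)+o(1)$, uniformly over samples. ■

## Appendix C: Proof of Proposition 2

We construct a sample that forces every $\psi(w)$, $1\le w\le R$, to be an approximate eigenvector of one $n\times n$ matrix. The approximate eigenvalue cannot then move far, which carries the influence of $x_1$ from distance $1$ to distance $\sqrt R$.

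*Proof:* All constants in $O(\cdot)$ are absolute, and $c_0$ is sufficiently small. Write $V_1=V(1)$, $r=\|\psi(1)\|$, and $\mu=\|\psi(R)\|$. On $[1,R]$ we have $\mu\le\|\psi(w)\|\le r$, and $r^2=p(1)V_1\le V_1\le1$. The hypothesis on $\varepsilon$ implies $n\ge1$ and

$$n\varepsilon\le2c_0\,80^{-n}\mu^2.\tag{9}$$

Let $\Pi$ be the orthogonal projection onto $E$, and put $\varphi=\Pi\psi$. Then $\|\varphi\|\ge\|\psi\|/2$ on $[1,R]$. Since $2s^3e^{-2s}\le1$, the curve $\varphi$ is $1$-Lipschitz there.

*Step 1 (A Comparison Function):* Identify $E$ with a subspace of $\ell^2$. Choose orthonormal vectors $e_0,e_1,\dots,e_N,e_*$ orthogonal to it, where $N=\lceil\varepsilon^{-4}\rceil$. Define an operator on $E$ by

$$H=\gamma(I+\sqrt n\,\nu\nu^T),\qquad\gamma=\frac r{12\sqrt n},\qquad\nu=\frac{\varphi(R)}{\|\varphi(R)\|}.$$

Then $\|H\|_F\le r/6$ and $\|H^{-1}\|\le1/\gamma$.

Let $G^0=\Phi(e_0,1)-\Phi(0,1)$, so that $\|G^0\|^2=V_1$. Its degree-one part is $e_0\otimes\psi(1)$. Let $G$ be the sum of $G^0$ and the degree-one element $H\Pi$, and put $g=\langle G,\Phi(\cdot)\rangle$. For $z'\in E$,

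$$\tilde g(z_0e_0+z',w)=\sum_ta_te^{-s_t(1+w)}(e^{2s_tz_0}-1)+\langle z',H\varphi(w)\rangle.\tag{10}$$

Moreover, $g(e_0)=V_1$ and $\|g\|^2\le V_1+r^2/36\le2V_1$.

*Step 2 (The Sample):* Take a grid of $[1,R]$ that contains both endpoints, has mesh at most $\varepsilon$, and has at most $R/\varepsilon$ points. We use the following *nodes*:

- $(0,w)$, for each grid point $w$;
- $(\varepsilon v,w)$, for each grid point $w$ and each $v$ in an orthonormal basis of $E\cap(H\varphi(w))^\perp$;
- $(\varepsilon e_0+z^*,1)$, where $z^*=-\tilde g(\varepsilon e_0,1)\,H\varphi(1)/\|H\varphi(1)\|^2$.

By (7) and (8), $\tilde g(\varepsilon e_0,1)=\varepsilon r^2+O(\varepsilon^2)$. Since $\|H\varphi(1)\|\ge r^2/(24\sqrt n)$, we have $\|z^*\|=O(\sqrt n\,\varepsilon)$. Thus every node $(z,w)$ has $\|z\|^2\le w/2$. By (10), $\tilde g$ vanishes at every node.

Set $x_1=e_0$, and include the shell with directions $e_1,\dots,e_N$ at each node. This uses at most $5nR\varepsilon^{-5}\le m$ points. Complete the sample with copies of the origin. By (6) and (10), $g(x_j)=0$ for all $j\ge2$.

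*Step 3 (The Minimizer Is Close to $G^0$):* Let $f=b+\langle F,\Phi(\cdot)\rangle$ minimize

$$J(f)=\|f\|^2+\tau^{-1}\sum_{j\ge2}f(x_j)^2$$

subject to $f(x_1)=V_1$. Then $J(f)\le\|g\|^2$. Minimizing (1) over multiples of $f$, and using $\tau\le V_1$, gives

$$u=\frac{V_1}{V_1^2+\tau J(f)}\,f,\qquad\frac{V_1}{V_1^2+\tau J(f)}\ge\frac1{3V_1}.\tag{11}$$

The average of $f$ over any of the shells has absolute value at most $\sqrt{\tau J(f)/N}$. By (5),

$$\tilde f=O(\varepsilon^2)\quad\text{at every node}.\tag{12}$$

In particular, $\langle F,G^0\rangle=V_1-\tilde f(0,1)=V_1+O(\varepsilon^2)$. Together with $\|F\|^2\le V_1+r^2/36$, this gives

$$\|F-G^0\|^2\le r^2/36+O(\varepsilon^2)\le r^2/16.\tag{13}$$

Let $C:\mathbb R^l\to E$ be $F_1$ followed by the projection of $\ell^2$ onto $E$. From (13),

$$\|C\|_F\le r/4=3\gamma\sqrt n,\qquad\langle e_0,F_1\psi(1)\rangle\ge\tfrac34r^2.\tag{14}$$

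*Step 4 (Approximate Eigenvectors):* Define the continuous function

$$h(w)=\frac{\langle C\varphi(w),H\varphi(w)\rangle}{\|H\varphi(w)\|^2},\qquad w\in[1,R].$$

The value $h(w)$ minimizes $\|(C-\xi H)\varphi(w)\|$ over $\xi\in\mathbb R$, and $|h|\le3\sqrt n$.

Apply (7), (8), and (12) to the nodes $(\varepsilon v,w)$ and $(0,w)$. This gives $\langle v,C\psi(w)\rangle=O(\varepsilon)$. Since $\|\psi-\varphi\|\le\varepsilon$, at every grid point we obtain

$$\|(C-h(w)H)\varphi(w)\|=O(\sqrt n\,\varepsilon).\tag{15}$$

For any other $w$, compare with $\xi=h(w')$ at a nearest grid point $w'$ and use the Lipschitz bound on $\varphi$. This extends (15) to all of $[1,R]$.

Put $B=H^{-1}C|_E$, so that $\|B\|_F\le3\sqrt n$. By (15) and (9), the least singular value of $h(w)I-B$ is at most

$$O\Big(\frac{\sqrt n\,\varepsilon}{\gamma\mu}\Big)=O\Big(\frac{n\varepsilon}{\mu^2}\Big)\le80^{-n},\qquad w\in[1,R].\tag{16}$$

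*Step 5 (The Value at $w=1$):* Apply (7), (8), and (12) to the nodes $(\varepsilon e_0+z^*,1)$ and $(0,1)$. The result is

$$\varepsilon\langle e_0,F_1\psi(1)\rangle-\tilde g(\varepsilon e_0,1)\,h(1)=O(n\varepsilon^2).$$

By (14), $(r^2+O(\varepsilon))\,h(1)\ge\frac34r^2-O(n\varepsilon)$. Hence $h(1)\ge1/2$ by (9).

*Step 6 (The Value at $w=R$):* We adapt a determinant argument from eigenvalue perturbation theory [14]. Suppose that $h(R)<1/4$. Then every $\xi\in[1/4,1/2]$ is a value of $h$, and $\|\xi I-B\|_F^2\le16n$.

Apply the arithmetic–geometric mean inequality to the squares of the $n-1$ largest singular values of $\xi I-B$, together with the number $1$. It bounds the product of these singular values by $17^{n/2}\le5^n$. By (16),

$$|\det(\xi I-B)|\le16^{-n}\qquad\text{for all }\xi\in[1/4,1/2].$$

By Chebyshev's theorem, however, a monic polynomial of degree $n$ has maximum modulus at least $2\cdot16^{-n}$ on an interval of length $1/4$. Therefore $h(R)\ge1/4$.

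*Step 7 (Two Test Points):* Since $H\varphi(R)=\gamma(1+\sqrt n)\|\varphi(R)\|\nu$, Step 6 gives

$$\langle\nu,C\psi(R)\rangle\ge r\mu/96-r\varepsilon/4\ge r\mu/100 .$$

Put $\delta=\sqrt{p(R)}/100$ and $z=\delta\sqrt R\,\nu$. As $z\perp e_0$, the vector $\Phi_{\ge2}(z,R)$ is orthogonal to $G^0$. Using (7), (8), (13), and $R\mu^2=p(R)V(R)$, we get

$$\tilde f(z,R)-\tilde f(0,R)\ge\frac{\delta r\sqrt{p(R)V(R)}}{100}-\frac{r\delta^2\sqrt{V(R)}}2=\frac{r\,p(R)\sqrt{V(R)}}{20000}.$$

By (2), $F$ lies in the span of the $\Phi(x_j)$, and all $x_j$ are orthogonal to $e_*$. By (6), the left side is therefore $f(z+\sqrt{R-\|z\|^2}\,e_*)-f(\sqrt R\,e_*)$. The proposition follows from (11) and $r=\sqrt{p(1)V_1}$. ■

## Appendix D: Proof of Theorem 2

*Proof:* Put

$$L=\ln m,\quad\alpha=\min\{\theta-1,\tfrac1{100}\},\quad p_0=\frac\alpha{16(\beta+1)},\quad T=\frac{c_1L^2}{l+L},$$

where $c_1=c_1(\theta)\le1/100$ is chosen below. Lemma 1 gives $S\ge1/2$. After decreasing $c$, we may therefore assume that $T\ge1$ and that $m$ is large in terms of $\theta$ and $\beta$. Note that $T\le L/100$.

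*Step 1 (Many Intervals on Which $V$ Grows):* Let $\chi(y)=\ln V(e^y)$, so that $\chi'(y)=p(e^y)\in(0,1]$. Let $I$ be the interval on which $m^{-\alpha}\le V(e^y)\le1/2$. The inequalities

$$1-e^{-2w\min_ts_t}\le V(w)\le2w\max_ts_t$$

show that $|I|\le(2\beta+1)L$. On $I$, the function $\chi$ increases by $\alpha L-\ln2\ge\alpha L/2$. Thus the closed set $Y=\{y\in I:\chi'(y)\ge p_0\}$ has measure at least $\alpha L/4$.

Cover $I$ by at most $(2\beta+2)L/T$ consecutive closed intervals of length $T$. Call an interval *rich* if it meets $Y$ in measure at least $p_0T$. The other intervals contain at most $\alpha L/8$ of the measure of $Y$. Hence there are at least $\alpha L/(8T)$ rich intervals.

For a rich interval, let $y_0<y_1$ be its first and last points in $Y$. Then

$$\chi(y_1)-\chi(y_0)\ge p_0^2T,\qquad R:=e^{y_1-y_0}\le e^T.\tag{17}$$

*Step 2 (An Interval With Few Active Widths):* Let $\kappa=e^{-201}/200$. Call an index $t$ *active* for a rich interval if

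$$\kappa Le^{-T}<s_te^{y_0}\le L .$$

For fixed $t$, this confines $y_0$ to an interval of length $T+\ln(1/\kappa)$. As $T\ge1$, each index is active for at most $210$ rich intervals. Some rich interval therefore has at most $1680\,lT/(\alpha L)$ active indices. With $c_1=\alpha/168000$, this number is at most $L/100$.

Fix that interval and replace each $s_t$ by $s_te^{y_0}$. This amounts to dilating the inputs, so $S$ is unchanged. We now have

$$p(1),\,p(R)\ge p_0,\qquad V(1)\ge m^{-\alpha}\ge\tau,\qquad V(R)/V(1)\ge e^{p_0^2T}.$$

*Step 3 (The Subspace):* Let $w\in[1,R]$. We treat the coordinates of $\psi(w)$ in three groups.

- The coordinates with $s_t>L$ have total norm at most $\sqrt{2L}\,e^{-L}$. We discard them.
- We keep each active coordinate, at the cost of one dimension.
- The remaining coordinates have $s_tw\le\kappa L$. We replace $e^{-s_tw}$ by its Taylor polynomial in $w$ of degree less than $k=\lceil L/200\rceil$. This costs $k$ dimensions. The error has norm at most $\sqrt{2L}\,(e\kappa L/k)^k\le\sqrt{2L}\,e^{-L}$.

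For large $m$, we obtain a subspace of dimension $n\le L/50$ that approximates $\psi$ within $\varepsilon=m^{-1/7}$.

Finally, $R\varepsilon^{-6}\le m$, and $V'(R)=p(R)V(R)/R\ge p_0m^{-1/50}$. Since $(1+\ln100)/50<1/7$, we also have $\varepsilon\le c_0100^{-n}V'(R)$ for large $m$. Proposition 2 gives $S\ge c_0p_0^{3/2}\exp(p_0^2T/2)$. ■

## Appendix E: Proof of Theorem 3

We compress the following infinite sum of Gaussians:

$$K_\infty(x,x')=1-\sqrt{1-e^{-\|x-x'\|^2}}=\sum_{j\ge1}c_je^{-j\|x-x'\|^2}.$$

By the binomial series, $c_j>0$, $\sum_jc_j=1$, and $\sum_{j>J}c_j=\binom{2J}J4^{-J}\le J^{-1/2}$.

For any kernel, (2) shows that $u(x)=q_1$, where $q\in\mathbb R^m$ and $\omega\in\mathbb R$ solve

$$(\mathbf K+\tau I)q+\omega\mathbf 1=(K(x_j,x))_{j=1}^m,\qquad\mathbf 1^Tq=1.\tag{18}$$

The next estimate uses a weighted identity in the spirit of [15].

*Lemma 2:* For $K_\infty$, the solution of (18) satisfies $|q_j|\le\sqrt2$ for all $j$.

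*Proof:* By symmetry, it suffices to treat $j=1$. Put $x_0=x$, and let $\mathbf K_+$ be the kernel matrix of $x_0,\dots,x_m$. By (18), $\xi=(1,-q)$ minimizes $\xi^T(\mathbf K_++\tau I)\xi$ subject to $\xi_0=1$ and $\sum_j\xi_j=0$.

Let $D=(1+\tau)\mathbf 1\mathbf 1^T-\mathbf K_+-\tau I$. Its diagonal vanishes, and for $j\ne k$,

$$D_{jk}^2=(1-e^{-\|x_j-x_k\|^2})+2\tau(1-K_\infty(x_j,x_k))+\tau^2 .$$

Each of the three terms is a squared Hilbert distance on the index set. Hence $D_{jk}=\|v_j-v_k\|$ for some vectors $v_j$ with $v_1=0$.

For $j,k\neq1$, put $r_j=\|v_j\|$ and $\Gamma_{jk}=r_j+r_k-D_{jk}$. Eliminating $\xi_1$ turns the quadratic form above into that of $\Gamma$, which is therefore positive definite. With $Q=\Gamma^{-1}$ and $\zeta=Q\mathbf 1$, the minimization gives $q_1=\zeta_0/Q_{00}$.

Expanding the square shows that

$$\Gamma_{jk}^2=2(r_j+r_k)\Gamma_{jk}-2r_jr_k-2\langle v_j,v_k\rangle .$$

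Let $W=\Gamma^{1/2}\operatorname{diag}(\zeta)\Gamma^{1/2}$ and $X=\sum_j\zeta_jr_j$. Since $\Gamma\zeta=\mathbf 1$,

$$\|W\|_F^2=\sum_{j,k}\zeta_j\zeta_k\Gamma_{jk}^2\le4X-2X^2\le2 .$$

The Rayleigh quotient of $W$ at column $0$ of $\Gamma^{-1/2}$ is $\zeta_0/Q_{00}$. Thus $|q_1|\le\sqrt2$. ■

*Proof of Theorem 3:* Put $\varepsilon=m^{-\theta-1}/50$ and $k=\lceil\log_2(4/\varepsilon)\rceil$. For $0\le i<2k$, consider the measure $\sum_{2^i\le j<2^{i+1}}c_j\delta_j$. By Carathéodory's theorem for cones, there is a nonnegative measure on at most $k$ of its atoms with the same moments of orders $0,\dots,k-1$.

For $w\ge0$, expand $s\mapsto e^{-sw}$ about $3\cdot2^{i-1}$. On $[2^i,2^{i+1}]$, the remainder after degree $k-1$ is at most

$$\frac{(2^{i-1}w)^k}{k!}e^{-2^iw}\le2^{-k}.$$

Replacing all these measures therefore changes $K_\infty$ uniformly by at most $2\cdot2^{-k}$. Move the remaining mass to the atom $4^k$, which adds an error of at most $2^{-k}$. The result is an $l$-scale kernel $K$ with

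$$|K-K_\infty|\le\varepsilon,\qquad l\le2k^2+1,\qquad\frac{\max_t\sigma_t}{\min_t\sigma_t}\le2^k\le m^{\theta+10}.$$

Let $q$ and $q'$ solve (18) for $K$ and $K_\infty$, respectively. Subtract the two systems and multiply by $(q-q')^T$, whose entries sum to zero. By Lemma 2,

$$\tau\|q-q'\|_2^2\le\varepsilon(1+\|q'\|_1)\|q-q'\|_1\le2\varepsilon m^{3/2}\|q-q'\|_2 .$$

Since $\tau=m^{1-\theta}/2$, this gives $\|q-q'\|_2\le0.08$. Hence $|u(x)|\le\sqrt2+0.08<3/2$ for every sample and every $x$, and $S\le3$. ■
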